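\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\SFP}{SFP}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Bh}{\widehat{B}}

\begin{document}

\noindent{\Large\bf Motifs that determine the number of fixed points of competitive threshold-linear networks}

\vspace{.25in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Curto, Langdon and Morrison classified the directed graphs that determine all fixed point supports of a nondegenerate competitive threshold-linear network with uniform input. We strengthen their theorem in the same setting. Every graph outside an explicit list carries two networks whose fixed point supports agree except for one additional stable and one additional unstable fixed point, and no graph on the list does. This yields complete classifications, in every size, of the graphs that determine the number of fixed points, the supports of the stable fixed points, or just the number of stable fixed points. In particular, we find all graphs that force a unique fixed point. They consist of an infinite sequence of families, beginning with the two known robust families, together with one family built on the $3$-clique and two small graphs.

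\tableofcontents

\section{Introduction}

The wiring diagram of a neural circuit is often better known than its synaptic weights, so it is useful to know what can be predicted from the diagram alone. One may ask it to predict exactly which groups of neurons fire at steady state. For many purposes much less is needed. We may only want to know whether the steady state is unique, or how many stable patterns the circuit stores. In this article we find all architectures that settle these coarser questions for competitive threshold-linear networks (TLNs),
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad i\in[n]=\{1,\dots,n\}.
\end{equation}
Here $[y]_+=\max\{y,0\}$ and $\theta>0$, and \emph{competitive} means that $W_{ii}=0$ and $W_{ij}<0$ for $i\ne j$. The architecture is the directed graph $G_W$ with
\begin{equation}
j\to i\quad\Longleftrightarrow\quad W_{ij}>-1\qquad(i\neq j).
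\end{equation}
By a \emph{network on $G$} we always mean a competitive, nondegenerate $W$ with $G_W=G$. Nondegeneracy is a generic condition, recalled in Section~\ref{sec:prelim}. The \emph{support} of a fixed point is its set of nonzero coordinates. We write $\FP(W)$ for the set of supports of fixed points, and $\SFP(W)$ for the supports of the asymptotically stable ones. All other fixed points are called unstable.

Curto, Langdon and Morrison \cite{robust} call $G$ a \emph{robust motif} if $\FP(W)$ is the same for all networks on $G$. Their main theorem says that the robust motifs are two infinite families, DAG1 and DAG2, together with the singleton, the $2$-clique, the independent set of size $2$ and the $3$-cycle. For every other graph, some support depends on the weights. This leaves open how much actually changes. A unique fixed point might simply move from one support to another, or the change might involve only unstable fixed points. We determine exactly when the following much stronger kind of change is possible.

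\begin{definition}
A graph $G$ has a \emph{stable fold} if there are networks $W,W'$ on $G$ and distinct sets $\alpha,\beta\notin\FP(W)$ such that
\[
\FP(W')=\FP(W)\cup\{\alpha,\beta\}\qquad\text{and}\qquad \SFP(W')=\SFP(W)\cup\{\alpha\}.
\]
\end{definition}

To state the result we need some families of graphs. A \emph{target} of $G$ is a node to which every other node sends an edge. For $m\ge1$, let $L_m$ be the graph on $1,\dots,m$ whose edges are
\[
1\to2\to\cdots\to m\qquad\text{and}\qquad j\to1\quad(2\le j\le m).
\]
Thus $L_1$ is the singleton and $L_2$ is the $2$-clique. Consider graphs whose nodes split as $\omega\,\dot\cup\,\tau$, where $G|_\omega$ is a directed acyclic graph (DAG), possibly empty, and no edge goes from $\tau$ to $\omega$.
\begin{itemize}
\item DAG$m$ consists of those for which $G|_\tau=L_m$ and node $1$ of $L_m$ is a target of $G$.
\item DAGK consists of those for which $G|_\tau$ is a $3$-clique containing a target of $G$.
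\end{itemize}
For $m=1,2$ these are the families of \cite{robust}, with the singleton and the $2$-clique added. We also name three small graphs. The \emph{fork} is $2\leftarrow1\to3$. The graph $K_2\sqcup K_1$ is a $2$-clique with an isolated node. The \emph{pyramid} is a $3$-cycle with a fourth node that sends an edge to each node of the cycle and receives none. Our main result is the following.

\begin{theorem}\label{thm:main}
A directed graph $G$ has no stable fold if and only if one of the following holds:
\begin{itemize}
\item[(i)] $G$ belongs to DAG$m$ for some $m\ge1$, or to DAGK;
\item[(ii)] $G$ is an independent set;
\item[(iii)] $G$ is the $3$-cycle, the pyramid, the fork, or $K_2\sqcup K_1$.
\end{itemize}
\end{theorem}

We call these graphs \emph{exceptional}. Table~\ref{tab:exc} describes their fixed points. A stable fold changes all four quantities in the table at once, so each column gives a classification among all directed graphs. The column for $\FP(W)$ is the main theorem of \cite{robust}. The other three columns give Theorem~\ref{thm:class}.

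\begin{table}[ht]
\centering\small
\begin{tabular}{l|cccc}
graph & $|\FP(W)|$ & $|\SFP(W)|$ & $\FP(W)$ constant? & $\SFP(W)$ constant?\\
\hline\hline
DAG1, DAG2 & 1 & 1 & yes & yes\\
DAGK & 1 & 1 & no & no\\
DAG$m$ ($m\ge3$), pyramid & 1 & 0 or 1 & no & no\\
$3$-cycle & 1 & 0 or 1 & yes & no\\
fork, $K_2\sqcup K_1$ & 3 & 2 & no & yes\\
independent set, $n=2$ & 3 & 2 & yes & yes\\
independent set, $n\ge3$ & varies & $n$ & no & yes\\
\hline\hline
\end{tabular}
\caption{Fixed points of networks on the exceptional graphs. Where two values are listed, both occur for every graph in the row.}
\label{tab:exc}
\end{table}

\begin{theorem}\label{thm:class}
Let $W$ range over all networks on a directed graph $G$.
\begin{enumerate}
\item The number of fixed points is constant if and only if $G$ is exceptional and is not an independent set of size at least $3$.
\item The number of stable fixed points is constant if and only if $G$ belongs to DAG1, DAG2 or DAGK, or is an independent set, the fork, or $K_2\sqcup K_1$.
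\item The set $\SFP(W)$ is constant if and only if $G$ is listed in part 2 and is not in DAGK.
\end{enumerate}
\end{theorem}

So a graph can force the number of fixed points to be $1$ or $3$, but no other value, and only three graphs force the value $3$.

\begin{corollary}\label{cor:unique}
Every network on $G$ has a unique fixed point if and only if $G$ belongs to some DAG$m$ or to DAGK, or is the $3$-cycle or the pyramid. The fixed point is always unique and stable if and only if $G$ belongs to DAG1, DAG2 or DAGK.
\end{corollary}

Large robust motifs are feedforward apart from at most one $2$-clique. In contrast, the graphs $L_m$ are strongly connected and arbitrarily large. Their uniqueness is not explained by the classical criterion that all principal minors of $I-W$ be positive \cite{stw}: for $m\ge4$, the minor on $\{2,4\}$ is always negative.

The closest work after \cite{robust} is \cite{geometry}, which lists all possibilities for $\FP(W)$ on graphs with three nodes and describes the nonsmooth folds between them. The case $n=3$ of Theorem~\ref{thm:class}(1) can be read from that list. The same paper allows unequal inputs $b_i>0$, with $j\to i$ when $b_jW_{ij}+b_i>0$. Our results carry over to that setting by rescaling $x_i$ by $b_i$. Stable fixed points were studied for the two-weight networks known as combinatorial TLNs in \cite{stable,six}, and Geneson \cite{nested} showed that general competitive TLNs can have nested stable supports. Kakimura \cite{kakimura} studied a related sign pattern question for linear complementarity problems. Lienkaemper \cite{thesis} proved global convergence for a subfamily of DAG1. Our results concern fixed points and their local stability, and we make no claim about other attractors.

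Section~\ref{sec:prelim} collects background on fixed points. In Section~\ref{sec:seeds} we construct stable folds from directed cycles and from small patterns of missing edges. In Section~\ref{sec:proofs} we verify Table~\ref{tab:exc} and prove Theorems~\ref{thm:main} and~\ref{thm:class}.

\section{Preliminaries}\label{sec:prelim}

Rescaling $x$, we take $\theta=1$. Let $\WW(G)$ be the open set of matrices with zero diagonal whose other entries satisfy $-1<W_{ij}<0$ if $j\to i$, and $W_{ij}<-1$ if $j\not\to i$. We write $\one$ for the all-ones vector, $J=\one\one^T$, and $W_\sigma$ for the principal submatrix on $\sigma$. For nonempty $\sigma$ and $i\in\sigma$, put $d^\sigma=\det(I-W_\sigma)$, and let $s_i^\sigma$ be the same determinant with column $i$ replaced by $\one$. As in \cite{robust,fp}, $W$ is \emph{nondegenerate} if all $d^\sigma$ and $s_i^\sigma$ are nonzero. The networks on $G$ form an open dense subset of $\WW(G)$.

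If $d^\sigma\ne0$, let $x^\sigma=(I-W_\sigma)^{-1}\one$, extended by zeros when convenient, and for $k\notin\sigma$ let $y_k^\sigma=1+\sum_{i\in\sigma}W_{ki}x_i^\sigma$. By Cramer's rule and a Schur complement, a nondegenerate $W$ has $\sigma\in\FP(W)$ exactly when
\begin{equation}\label{eq:signs}
x_i^\sigma=\frac{s_i^\sigma}{d^\sigma}>0\quad(i\in\sigma),\qquad
y_k^\sigma=\frac{s_k^{\sigma\cup k}}{d^\sigma}<0\quad(k\notin\sigma);
\end{equation}
see \cite{fp}. A matrix or polynomial is \emph{Hurwitz} if all its eigenvalues or roots have negative real part. The system is affine near each fixed point, so $\sigma\in\FP(W)$ is stable exactly when $-I+W_\sigma$ is Hurwitz. In that case $d^\sigma>0$. We call $\sgn d^\sigma$ the \emph{index} of $\sigma$.

\begin{lemma}[index formula \cite{diversity,fp}]\label{lem:index}
Every competitive nondegenerate TLN \eqref{eq:tln} satisfies $\sum_{\sigma\in\FP(W)}\sgn d^\sigma=1$.
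\end{lemma}

Write $I-W=J-A$. The matrix $A$ has zero diagonal, with $A_{ij}>0$ if $j\to i$ and $A_{ij}<0$ if $j\not\to i$. For $\sigma\in\FP(W)$, put $v^\sigma=\one^Tx^\sigma-1$. Then
\begin{equation}\label{eq:value}
(Ax^\sigma)_i=v^\sigma\ \ (i\in\sigma),\qquad (Ax^\sigma)_k<v^\sigma\ \ (k\notin\sigma),\qquad \det(-A_\sigma)=-v^\sigma d^\sigma .
\end{equation}
The last identity is the matrix determinant lemma for $-A_\sigma=(I-W_\sigma)-J$.

A \emph{source of $\sigma$} is a node of $\sigma$ receiving no edge from $\sigma$. A \emph{target of $\sigma$} is a node $k$ with $i\to k$ for all $i\in\sigma\setminus k$, and it is \emph{external} if $k\notin\sigma$. A \emph{sink} is a node without outgoing edges. The next lemma is a form of the source and target rules of \cite{robust}. It follows at once from \eqref{eq:signs} and \eqref{eq:value}.

\begin{lemma}\label{lem:st}
A singleton $\{i\}$ lies in $\FP(W)$ if and only if $i$ is a sink, and it is then stable. Let $\sigma\in\FP(W)$ with $|\sigma|\ge2$. If $\sigma$ has a source then $v^\sigma<0$, and if $\sigma$ has a target then $v^\sigma>0$. In particular, $\sigma$ does not have both.
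\end{lemma}

Two fixed points of opposite index that meet on a switching boundary annihilate each other. This is the standard nonsmooth fold \cite{pws,geometry}. We also need all other fixed points to keep their supports and their stability while it happens. Appendix A.1 shows that this can be arranged, in the following form.

\begin{lemma}\label{lem:fold}
Let $|\sigma|\ge2$ and $k\notin\sigma$. Suppose that some matrix $W\in\WW(G)$ satisfies
\[
d^\sigma d^{\sigma\cup k}<0,\qquad x_i^\sigma>0\ \ (i\in\sigma),\qquad y_k^\sigma=0,\qquad y_l^\sigma<0\ \ (l\notin\sigma\cup k),
\]
and that $-I+W_\sigma$ or $-I+W_{\sigma\cup k}$ is Hurwitz. Then $G$ has a stable fold.
\end{lemma}

\section{Seeds and stable folds}\label{sec:seeds}

We will build networks with all off-diagonal weights close to $-1$, starting from small sparse matrices. A zero entry in such a matrix is compatible with both an edge and a missing edge, so a single matrix serves many graphs.

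\subsection{Seeds}

A matrix $B$ indexed by a set of nodes \emph{fits} $G$ if it has zero diagonal, $B_{ij}\ge0$ when $j\to i$, and $B_{ij}\le0$ when $j\not\to i$. For an $m\times m$ matrix $B$, define
\[
q_B(\lambda)=\one^T\adj(\lambda I-B)\one .
\]
This polynomial has leading term $m\lambda^{m-1}$. If $B$ is invertible and $Bp=v\one$ with $v\ne0$, then
\begin{equation}\label{eq:q0}
q_B(0)=-\det(-B)\,\one^Tp/v .
\end{equation}

\begin{definition}
A \emph{seed} on $\sigma$ is an invertible matrix $B$ indexed by $\sigma$ that fits $G$ and satisfies $Bp=v\one$ for some vector $p>0$ and scalar $v\ne0$. If $v<0$, we also require that $\sigma$ have no external target. The seed is \emph{stable} if $q_B$ is Hurwitz.
\end{definition}

\begin{proposition}\label{prop:seed}
Let $B$ be a seed on $\sigma$, with $Bp=v\one$.
\begin{itemize}
\item[(i)] Some network on $G$ has $\sigma\in\FP(W)$. This fixed point can be made stable if $B$ is stable, and unstable if $q_B$ has a root with positive real part.
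\item[(ii)] Let $k\notin\sigma$, and let $\Bh=\left(\begin{smallmatrix}B&c\\ a&0\end{smallmatrix}\right)$ be a matrix on $\sigma\cup k$ that fits $G$, with
\[
ap=v\qquad\text{and}\qquad aB^{-1}c=\frac{\det(-\Bh)}{\det(-B)}<0 .
\]
If $q_B$ or $q_{\Bh}$ is Hurwitz, then $G$ has a stable fold.
\end{itemize}
\end{proposition}

\begin{proof}
Perturb the zero off-diagonal entries so that they have the strict signs prescribed by $G$, and replace $p$ by $vB^{-1}\one$. In (ii), also multiply $a$ by a factor close to $1$ to restore $ap=v$. The other hypotheses are open conditions, so they persist.

For each remaining node $l$, choose entries $B_{li}$, $i\in\sigma$, with the correct strict signs and with $\sum_{i\in\sigma}B_{li}p_i<v$. If $v>0$, small entries suffice. If $v<0$, there is an $i\in\sigma$ with $i\not\to l$, and we make $B_{li}$ very negative. (This way of keeping outside nodes silent is from \cite[Appendix A.2]{robust}.) Fill in all other entries with the correct strict signs to obtain an $n\times n$ matrix $C$ with zero diagonal. Define $W$ by $I-W=J-\varepsilon C$. For small $\varepsilon>0$ we have $W\in\WW(G)$.

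For any set $\rho$ of $m$ nodes, the matrix determinant lemma gives
\[
\det\big(\varepsilon\mu I+I-W_\rho\big)=\varepsilon^{m-1}\big(q_{C_\rho}(\mu)+\varepsilon\det(\mu I-C_\rho)\big).
\]
So as $\varepsilon\to0$, one eigenvalue of $-I+W_\rho$ tends to $-m$, and the others are $\varepsilon(\mu_r+o(1))$, where the $\mu_r$ are the roots of $q_{C_\rho}$. Moreover, $d^\rho$ has the sign of $q_{C_\rho}(0)$ whenever the latter is nonzero. In particular $d^\sigma\neq0$, and
\[
x^\sigma=\frac{p}{\one^Tp-\varepsilon v},\qquad
y_l^\sigma=\frac{\varepsilon\big(\sum_{i\in\sigma}C_{li}p_i-v\big)}{\one^Tp-\varepsilon v}\quad(l\notin\sigma).
\]
In (i), the inequalities \eqref{eq:signs} hold, and a nearby nondegenerate matrix has the required properties. In (ii) we have $y_k^\sigma=0$. Applying \eqref{eq:q0} to $B$ with $p$, and to $\Bh$ with $(p,0)$, gives $d^\sigma d^{\sigma\cup k}<0$. Hence Lemma~\ref{lem:fold} applies.
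\end{proof}

\subsection{Folds from directed cycles}

A \emph{cycle} will mean a directed cycle on at least two distinct nodes. It may have chords unless we call it induced. We write $j^+$ and $j^-$ for the successor and predecessor of $j$ on a cycle. The next lemma obtains stability from widely separated scales, in the spirit of Fisher and Fuller \cite{ff}.

\begin{lemma}\label{lem:cycleseed}
Every cycle carries a stable seed with $v=1$ whose only nonzero entries are $B_{j^+j}=1/p_j$.
\end{lemma}

\begin{proof}
Number the nodes $1,\dots,m$ along the cycle, and put $B_{j^+j}=\eta^j$ for small $\eta>0$. Since $B^m$ is a scalar matrix,
\[
q_B(\lambda)=\sum_{r=0}^{m-1}w_r\lambda^{m-1-r},\qquad w_r=\one^TB^r\one .
\]
Here $w_0=m$. For $1\le r<m$, the number $w_r$ is the total weight of the paths with $r$ edges, so $w_r=\eta^{r(r+1)/2}(1+o(1))$. Thus $w_{r+1}/w_r$ has order $\eta^{r+1}$. At $\lambda=-\eta^{r+1/2}$, the term with $w_r$ therefore dominates the sum. So $q_B$ alternates in sign at these $m$ negative points, and all of its $m-1$ roots are negative.
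\end{proof}

\begin{lemma}\label{lem:rules}
Suppose $G$ has no stable fold. Let $Z$ be a cycle, and let $k\notin Z$ receive at least one edge from $Z$. Then for every $j\in Z$:
\begin{itemize}
\item[(a)] $j\to k$ if and only if $k\to j^+$.
\item[(b)] If $|Z|\ge3$ and $j\to k$, then $k\to j$ if and only if $j^-\not\to j^+$.
\end{itemize}
\end{lemma}

\begin{proof}
For each possible failure we give a row $a$ and a column $c$ as in Proposition~\ref{prop:seed}(ii). Let $B$ be the seed of Lemma~\ref{lem:cycleseed}, so that $B^{-1}e_{j^+}=p_je_j$. Fix $i\in Z$ with $i\to k$.

If $j\to k$ and $k\not\to j^+$, take $a=e_j^T/p_j$ and $c=-e_{j^+}$. If $j\not\to k$ and $k\to j^+$, take $a=2e_i^T/p_i-e_j^T/p_j$ and $c=e_{j^+}$. In both cases $ap=1$ and $aB^{-1}c=-1$. This proves (a).

For (b), change $B_{j^+j^-}$ to a small number $\delta\ne0$ with the sign prescribed by $G$. The result is still a stable seed, with a slightly different $p$. Let $z=B^{-1}e_j$. Row $j$ of $Bz=e_j$ gives $z_{j^-}>0$, and row $j^+$ gives $B_{j^+j}z_j+\delta z_{j^-}=0$. Hence $\delta z_j<0$. If (b) fails, the edges $k\to j$ and $j^-\to j^+$ are both present or both absent, so the column $c=\delta e_j$ fits $G$. With $a=e_j^T/p_j$ we get $aB^{-1}c=\delta z_j/p_j<0$.
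\end{proof}

These two rules determine the strongly connected components, which we simply call \emph{components}. A component is \emph{terminal} if no edge leaves it.

\begin{proposition}\label{prop:components}
Suppose $G$ has no stable fold. Then every component with at least two nodes is terminal, and it is an induced cycle of length at least $3$, a $3$-clique, or a copy of some $L_m$.
\end{proposition}

\begin{proof}
It suffices to find in the component an induced subgraph of one of these types with no outgoing edge, since that subgraph must be the whole component.

Take a shortest cycle in the component. If its length is at least $3$, it is induced. An outgoing edge $j\to k$ would give $k\to j$ by (b), and hence a shorter cycle. So we may assume that the component contains a $2$-clique. For $2$-cliques, rule (a) says that for distinct nodes $i,j,l$,
\begin{equation}\label{eq:two}
\text{if } i\leftrightarrow j \text{ and } i\to l,\text{ then } l\to j,\text{ and } j\to l\Leftrightarrow l\to i .
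\end{equation}
If our $2$-clique has no outgoing edge, we are done. Otherwise \eqref{eq:two} extends it to a $3$-clique or to an induced $L_3$.

Suppose a $3$-clique $\{1,2,3\}$ has an outgoing edge $1\to k$. Rule (a) for its two cycles of length $3$ gives $k\to2$ and $k\to3$. On the cycle $1\to3\to2\to1$, the edge $k\to2$ forces $3\to k$. Now (b) gives $k\not\to3$, a contradiction.

Finally, take an induced $L_m$ in the component with $m\ge3$ as large as possible. For $2\le i\le m$, let $Z_i$ be its cycle $1\to\cdots\to i\to1$. Suppose an outside node $k$ receives an edge from $L_m$, and let $j$ be least with $j\to k$. Then $k\to1$. For $j\ge2$ this is (a) on $Z_j$, and for $j=1$ it is (b) on $Z_3$, since $3\not\to2$. Rule (a) on $Z_i$ now gives $i\to k$ for every $i\ge\max\{j,2\}$. So the in-neighbors of $k$ in $L_m$ are exactly $j,\dots,m$. By (a) on $Z_m$, its out-neighbors in $L_m$ are exactly $1$ and $j+1,\dots,m$.

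If $j<m$, then $k\leftrightarrow m$ and $k\to1$, so \eqref{eq:two} gives $1\to m$. This is false because $m\ge3$. If $j=m$, then $k$ extends $L_m$ to an induced $L_{m+1}$ in the same component, contrary to maximality.
\end{proof}

\subsection{Folds from missing edges}

Graphs without a target also need seeds with $v<0$. Six small patterns suffice. Two nodes are \emph{adjacent} if there is an edge between them in at least one direction, and $i\not\to j\not\to l$ abbreviates $i\not\to j$ and $j\not\to l$.

\begin{lemma}\label{lem:patterns}
Let $\sigma=\{u_1,\dots,u_r\}$ be a set of $r$ nodes with no external target, and let $k\notin\sigma$. Then $G$ has a stable fold in each of the following cases.
\begin{itemize}
\item[(F1)] $r=2$, the nodes $u_1,u_2$ are not adjacent, $u_2\to k$, and $k\not\to u_2$.
\item[(F2)] $r=3$, the nodes $u_1,u_2$ are not adjacent, $u_3\to u_1$, $u_2\not\to k$, and none of $u_1,u_2,k$ sends an edge to $u_3$.
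\item[(F3)] $r=3$, $u_2\to u_1$, and there are no edges between $\{u_1,u_2\}$ and $\{u_3,k\}$.
\item[(F4)] $r=3$, the nodes $u_1,u_2,k$ form a clique, and $u_3$ is adjacent to none of them.
\item[(F5)] $r=3$, $\;u_1\not\to u_2\not\to u_3\not\to u_1$, $\;u_2\to u_1$, and $u_2\not\to k\not\to u_3$.
\item[(F6)] $r=4$, $\;u_1\not\to u_2\not\to u_3\not\to u_1$, $\;u_4\to u_1$, $\;u_1\not\to u_4$ and $u_3\not\to u_4$. In addition, either $u_2\not\to k\not\to u_3$, or else $u_1\not\to k$ and $u_3\not\to k\not\to u_4$.
\end{itemize}
\end{lemma}

\begin{proof}
For (F1)--(F4) we use the following matrices $\Bh$, indexed by $u_1,\dots,u_r,k$. In (F1), note that $u_1\not\to k$ because $k$ is not a target of $\sigma$.
\[\small
\begin{array}{c|c|c|c|c}
&\Bh&p,\ v&\det(-B),\ \det(-\Bh)&q_{\Bh}\\ \hline
\text{F1}&\begin{pmatrix}0&-6&0\\-1&0&-1\\-3&12&0\end{pmatrix}&\begin{matrix}(6,1)\\-6\end{matrix}&-6,\ 18&3\lambda^2+\lambda+21\\ \hline
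\text{F2}&\begin{pmatrix}0&-6&100&0\\-5&0&0&0\\-4&-1&0&-1\\0&-5&0&0\end{pmatrix}&\begin{matrix}(100,100,1)\\-500\end{matrix}&-500,\ 2500&\begin{matrix}4\lambda^3+78\lambda^2\\{}+99\lambda+1005\end{matrix}\\ \hline
\text{F3}&\begin{pmatrix}0&160&-5&-40\\0&0&-1&0\\-1&-39&0&0\\-2&-38&0&0\end{pmatrix}&\begin{matrix}(1,1,40)\\-40\end{matrix}&-160,\ 1600&\begin{matrix}4\lambda^3+34\lambda^2\\{}+916\lambda+1680\end{matrix}\\ \hline
\text{F4}&\begin{pmatrix}0&1&-2&0\\0&0&-1&25\\-20&0&0&0\\20&3&-5&0\end{pmatrix}&\begin{matrix}(1,20,20)\\-20\end{matrix}&-20,\ 500&\begin{matrix}4\lambda^3+21\lambda^2\\{}+246\lambda+1025\end{matrix}
\end{array}
\]
For (F5) and (F6) we use the following seeds $B$, indexed by $u_1,\dots,u_r$.
\[\small
\begin{array}{c|c|c|c|c}
&B&p,\ v&\det(-B)&q_B\\ \hline
\text{F5}&\begin{pmatrix}0&10&-3\\-1&0&0\\0&-5&0\end{pmatrix}&\begin{matrix}(5,1,5)\\-5\end{matrix}&15&3\lambda^2+\lambda+33\\ \hline
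\text{F6}&\begin{pmatrix}0&0&-6&25\\-5&0&0&0\\0&-1&0&0\\-4&0&-1&0\end{pmatrix}&\begin{matrix}(25,125,25,1)\\-125\end{matrix}&125&\begin{matrix}4\lambda^3+8\lambda^2\\{}+116\lambda+176\end{matrix}
\end{array}
\]
In these two cases let $a$ be row $l$ of $B$ and let $c=-e_l$. Here $l=3$, except in the second alternative of (F6), where $l=4$. Then $ap=v$ and $aB^{-1}c=-1$.

In every case the hypotheses ensure that $\Bh$ fits $G$. All six polynomials are Hurwitz (see Appendix A.2), so Proposition~\ref{prop:seed}(ii) applies.
\end{proof}

\section{Exceptional graphs and the proofs of Theorems~\ref{thm:main} and~\ref{thm:class}}\label{sec:proofs}

We first work out the fixed points of the exceptional graphs. We then show that the constructions of Section~\ref{sec:seeds} cover every other graph.

\begin{proposition}\label{prop:table}
The exceptional graphs have the properties listed in Table~\ref{tab:exc}.
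\end{proposition}

\begin{proof}
\underline{DAG$m$ and DAGK.} Since $G$ has a target, Lemma~\ref{lem:st} shows that a support $\sigma$ with $|\sigma|\ge2$ has $v^\sigma>0$ and has no source. Hence $\sigma\subseteq\tau$, for otherwise a source of $\sigma\cap\omega$ would be a source of $\sigma$. In DAG1 this leaves only the unique sink, which is stable. The other families have no sinks.

In DAG$m$ with $m\ge2$, a subset of $L_m$ without a source has the form $\sigma=\{1,\dots,r\}$ with $r\ge2$. Suppose it is a support. Moving the first row of $A_\sigma$ to the bottom gives
\[
\begin{pmatrix}N&c\\ a&A_{1r}\end{pmatrix},\qquad a\ge0,\quad c\le0,\quad A_{1r}>0,
\]
where the off-diagonal entries of $N$ are nonpositive. The positive vector $x'=(x_1^\sigma,\dots,x_{r-1}^\sigma)^T$ satisfies $Nx'=v^\sigma\one-cx_r^\sigma>0$. Thus $N$ is a nonsingular M-matrix, so that $\det N>0$ and $N^{-1}\ge0$ \cite[Chapter 6]{bp}. It follows that
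\[
\det(-A_\sigma)=-\det N\cdot\big(A_{1r}-aN^{-1}c\big)<0 .
\]
In DAGK a support is a clique of size $2$ or $3$, and $\det(-A_\sigma)<0$ by direct expansion. In both families \eqref{eq:value} shows that every fixed point has index $+1$. By Lemma~\ref{lem:index} there is exactly one.

A fixed point on a $2$-clique is stable, since the eigenvalues are $-1\pm\sqrt{W_{12}W_{21}}$. For a fixed point on a $3$-clique, let $e=\sum_{i<j}W_{ij}W_{ji}$, summed over the clique. The characteristic polynomial is $\lambda^3+3\lambda^2+(3-e)\lambda+d^\sigma$, and
\[
0<d^\sigma=1-e-W_{12}W_{23}W_{31}-W_{13}W_{32}W_{21}<3-e .
\]
So this fixed point is stable by the Routh--Hurwitz criterion.

In DAG2 only one support is possible. In DAGK, and in DAG$m$ for $m\ge3$, there are cycles on different node sets. Each of these sets is a stable support for some network, by Lemma~\ref{lem:cycleseed} and Proposition~\ref{prop:seed}(i). To obtain an unstable fixed point, consider
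\begin{equation}\label{eq:unstable}
B=\begin{pmatrix}0&0&1\\5&0&0\\-10&3&0\end{pmatrix},\qquad p=(1,5,5),\quad v=5,\quad q_B=3\lambda^2-\lambda+33 .
\end{equation}
This is a seed whenever $1\to2\to3\to1$ and $1\not\to3$. It therefore gives an unstable fixed point on every graph in DAG$m$ with $m\ge3$.

\underline{The $3$-cycle and the pyramid.} There are no sinks, and every set of at least two nodes that does not contain the whole cycle has a source and a target. So there is one candidate support in the $3$-cycle, and there are two in the pyramid. The number of fixed points is odd by Lemma~\ref{lem:index}, and hence equals $1$. The cycle can be a stable support by Lemma~\ref{lem:cycleseed}, and an unstable one by \eqref{eq:unstable}. In the pyramid the full support also occurs, by the seed of (F6) with $u_4$ the source.

\underline{The fork.} The two sinks are stable supports. The only other candidates are $\{2,3\}$ and $\{1,2,3\}$. By Lemma~\ref{lem:index} exactly one of these occurs, and it has index $-1$, so it is unstable. Each occurs for some network: use the seed $I-J$ on $\{2,3\}$, and the block $B$ of (F2) with $u_3=1$.

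\underline{$K_2\sqcup K_1$.} Let $3$ be the isolated node. Then $\{3\}$ is a stable support. So is $\sigma=\{1,2\}$, because $x_1^\sigma,x_2^\sigma>0$ and $y_3^\sigma=(Ax^\sigma)_3-(Ax^\sigma)_1<0$. The other candidates are $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$. The two pairs have index $-1$. If the full set is a support, then $v^{[3]}<0$ and
\[
\det(-A)=-A_{12}A_{23}A_{31}-A_{21}A_{13}A_{32}<0,
\]
so its index is also $-1$ by \eqref{eq:value}. Exactly one of these three candidates therefore occurs, and it is unstable. The seed $I-J$ shows that either pair can occur.

\underline{Independent sets.} All singletons are stable supports. If $|\sigma|\ge2$, every $2\times2$ principal minor of $-I+W_\sigma$ is negative. Its characteristic polynomial then has a negative coefficient and is not Hurwitz. For $n=2$, Lemma~\ref{lem:index} forces all three supports to occur. Let $n\ge3$. If all off-diagonal weights are close to $-2$, then all $2^n-1$ nonempty sets satisfy \eqref{eq:signs}. Moving $W_{31}$ and $W_{32}$ close to $-5/4$ removes $\{1,2\}$, so the number of fixed points varies.
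\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
In each row of Table~\ref{tab:exc}, either $|\FP(W)|$ or $|\SFP(W)|$ is constant. So exceptional graphs have no stable fold.

Conversely, suppose $G$ has no stable fold. Let $\omega$ be the set of nodes outside the terminal components. By Proposition~\ref{prop:components}, no node of $\omega$ lies on a cycle, and each terminal component is an induced cycle of length at least $3$, a $3$-clique, or some $L_m$ with $m\ge1$. We will often use the fact that if $\sigma$ meets a terminal component, then any external target of $\sigma$ lies in that component. We claim that
\begin{equation}\label{eq:reach}
\text{every node of $\omega$ sends an edge to every terminal component.}
\end{equation}
Suppose $u_2\in\omega$ sends no edge to a terminal component $T$, and pick $u_1\in T$. These two nodes are not adjacent and have no external target. Since $u_2$ is not a sink, there is an edge $u_2\to k$. Since $u_2$ lies on no cycle, $k\not\to u_2$. This is (F1), and the claim follows.

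\underline{Case 1}: there are at least two terminal components. A set meeting two of them has no external target. Applying (F1) with $u_1,u_2$ in different terminal components shows that all edges inside terminal components are bidirectional. So these components are cliques of size at most $3$.

Suppose $\omega\ne\emptyset$. Let $u_3$ be a source of $\omega$, so that it receives no edge at all. By \eqref{eq:reach} it has out-neighbors $u_1,u_2$ in different terminal components. If there is a fourth node $k$, it does not receive edges from both $u_1$ and $u_2$, and we may label them so that $u_2\not\to k$. This is (F2). Hence $n=3$ and $G$ is the fork.

Suppose $\omega=\emptyset$ and $G$ is not an independent set. Choose a component $T$ with $|T|\ge2$. By (F3) there is only one node outside $T$, and by (F4) we have $|T|\neq3$. Hence $G=K_2\sqcup K_1$.

In the remaining cases there is a single terminal component $T$.

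\underline{Case 2}: $T$ is an induced cycle of length at least $3$. If its length is at least $4$, three consecutive nodes $u_2\to k\to u_1$ give (F1). So $T$ is a $3$-cycle, which we write as $u_3\to u_2\to u_1\to u_3$. If some $k\in\omega$ misses a node of $T$, rotate the labels so that $k\not\to u_3$. This is (F5). Hence every node of $\omega$ sends edges to all of $T$. If $|\omega|\ge2$, choose distinct $u_4,k\in\omega$ with $k\not\to u_4$. This is the second alternative of (F6). So $G$ is the $3$-cycle or the pyramid.

\underline{Case 3}: $T=L_m$ with $m\ne2$. If $m=1$, then $G$ is in DAG1 by \eqref{eq:reach}. Let $m\ge3$, and suppose that $s\not\to1$ for some $s\in\omega$. The set $\{1,3,s\}$ has no external target, because the only out-neighbor of $1$ is $2$, and $3\not\to2$. Then $(u_1,u_2,u_3)=(1,3,s)$ and $k=2$ give (F5). So node $1$ is a target of $G$, and $G$ is in DAG$m$.

\underline{Case 4}: $T$ is a clique of size $2$ or $3$. We first show that any $s,s'\in\omega$ have a common out-neighbor in $T$. For $s=s'$ this is \eqref{eq:reach}. Suppose $s\ne s'$ have none, and label them so that $s'\not\to s$. By \eqref{eq:reach} there are $t,k\in T$ with $s'\to t$ and $s\to k$. Then $s\not\to t$ and $s'\not\to k$, and $\{t,s',s\}$ has no external target. So $(u_1,u_2,u_3)=(t,s',s)$ and $k$ give (F5).

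Now suppose that no node of $T$ is a target of $G$. For each $t\in T$ choose a node of $\omega$ that sends no edge to $t$. By the previous paragraph, every such choice uses three distinct nodes. So $T=\{t_1,t_2,t_3\}$, and there are distinct $s_1,s_2,s_3\in\omega$ with $s_i\to t_j$ exactly when $i\ne j$. Since $G|_\omega$ is acyclic, we can choose the numbering so that $s_3\not\to s_2\not\to s_1$. The set $\{t_2,s_3,s_2,s_1\}$ has no external target. Then $(u_1,u_2,u_3,u_4)=(t_2,s_3,s_2,s_1)$ and $k=t_3$ give the first alternative of (F6). Hence $T$ contains a target of $G$, and $G$ is in DAG2 or DAGK.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:class} and Corollary~\ref{cor:unique}}]
If $G$ is not exceptional, it has a stable fold by Theorem~\ref{thm:main}. Then none of $|\FP(W)|$, $|\SFP(W)|$ and $\SFP(W)$ is constant. For exceptional graphs, all the statements follow from Proposition~\ref{prop:table}.
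\end{proof}

\begin{thebibliography}{99}

\bibitem{robust} C.~Curto, C.~Langdon, and K.~Morrison. Robust motifs of threshold-linear networks. arXiv:1902.10270, 2019.

\bibitem{stw} H.~Samelson, R.~M. Thrall, and O.~Wesler. A partition theorem for Euclidean $n$-space. {\em Proc. Amer. Math. Soc.}, 9:805--807, 1958.

\bibitem{geometry} C.~Curto, C.~Langdon, and K.~Morrison. Combinatorial geometry of threshold-linear networks. arXiv:2008.01032, 2020.

\bibitem{stable} C.~Curto, J.~Geneson, and K.~Morrison. Stable fixed points of combinatorial threshold-linear networks. {\em Adv. in Appl. Math.}, 154:102652, 2024.

\bibitem{six} J.~Geneson. A six-neuron counterexample to the target-free clique conjecture. arXiv:2607.21396, 2026.

\bibitem{nested} J.~Geneson. Stable non-minimal fixed points of threshold-linear networks. arXiv:2511.05517, 2025.

\bibitem{kakimura} N.~Kakimura. Sign-solvable linear complementarity problems. {\em Linear Algebra Appl.}, 429:606--616, 2008.

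\bibitem{thesis} C.~Lienkaemper. {\em Combinatorial geometry of neural codes, neural data analysis, and neural networks}. PhD thesis, Pennsylvania State University, 2022. arXiv:2209.07583.

\bibitem{fp} C.~Curto, J.~Geneson, and K.~Morrison. Fixed points of competitive threshold-linear networks. {\em Neural Comput.}, 31(1):94--155, 2019.

\bibitem{diversity} K.~Morrison, A.~Degeratu, V.~Itskov, and C.~Curto. Diversity of emergent dynamics in competitive threshold-linear networks. {\em SIAM J. Appl. Dyn. Syst.}, 23(1):855--884, 2024.

\bibitem{pws} M.~di Bernardo, C.~J. Budd, A.~R. Champneys, and P.~Kowalczyk. {\em Piecewise-smooth Dynamical Systems: Theory and Applications}. Springer, 2008.

\bibitem{ff} M.~E. Fisher and A.~T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. {\em Proc. Cambridge Philos. Soc.}, 54:417--425, 1958.

\bibitem{bp} A.~Berman and R.~J. Plemmons. {\em Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

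\end{thebibliography}

\section{Appendix}

\subsection*{A.1 Proof of Lemma~\ref{lem:fold}}

Call the given matrix $W^0$, and regard $f=s_k^{\sigma\cup k}$ as a polynomial in the off-diagonal entries of $W$. For nonempty $\rho\subseteq[n]$, let $h^\rho=\prod_{r<r'}(\lambda_r+\lambda_{r'})$, where the $\lambda_r$ are the eigenvalues of $I-W_\rho$. This is a polynomial in $W$, and it is nonzero at $W=0$. Let $g$ be the product of all $d^\rho$, all $h^\rho$, and all $s_i^\rho$ with $(\rho,i)\ne(\sigma\cup k,k)$. We first show that $f$ is irreducible and does not divide $g$.

Let $|\rho|\ge2$, and use the variables $A_{lj}=1+W_{lj}$. Subtracting the column of ones from the other columns shows that $s_i^\rho$ is the determinant of $-A_\rho$ with column $i$ replaced by $\one$. Distinct permutations with a nonzero contribution give distinct monomials. So the variables that occur are exactly the $A_{lj}$ with $l\in\rho$ and $j\in\rho\setminus\{i,l\}$. The polynomial has degree at most one in the variables of any one row, and likewise for columns. In a factorization, variables sharing a row or column must therefore occur in the same factor only. Each variable $A_{lj}$ shares a column with $A_{ij}$, and the latter all lie in row $i$. Thus one factor is constant, and $s_i^\rho$ is irreducible. Its set of variables determines $(\rho,i)$, and $s_i^{\{i\}}=1$. Hence $f$ divides no other $s_i^\rho$.

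The polynomials $d^\rho$ and $h^\rho$ are invariant under conjugation of $W$ by diagonal matrices. Every $W$ near $W^0$ is diagonally conjugate to a zero of $f$: divide row $k$ by $1-y_k^\sigma$, and multiply column $k$ by the same number. So if $f$ divided $d^\rho$ or $h^\rho$, that polynomial would vanish on an open set, which is impossible. Hence $f$ does not divide $g$.

Fix $i\in\sigma$ and write $f=f_1W_{ki}+f_0$, with $f_0,f_1$ free of $W_{ki}$. At $W^0$ we have $f_1=d^\sigma x_i^\sigma\ne0$, so near $W^0$ the zero set of $f$ is the graph $W_{ki}=-f_0/f_1$. For some exponent $N$ we can write $f_1^Ng\equiv g_0\pmod f$ with $g_0$ free of $W_{ki}$. If $g$ vanished on an open piece of the graph, then $g_0$ would be zero and $f$ would divide $g$. So there is a matrix $W^1\in\WW(G)$, arbitrarily close to $W^0$, with $f(W^1)=0$ and $g(W^1)\ne0$. We take it close enough that it still satisfies the hypotheses of the lemma.

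On a small ball around $W^1$, every factor of $g$ has constant sign. No $-I+W_\rho$ has an eigenvalue on the imaginary axis there, so each of these matrices is Hurwitz everywhere or nowhere on the ball. The polynomial $f$ enters the conditions \eqref{eq:signs} only for the sets $\sigma$ and $\sigma\cup k$. All other supports, and their stability, are therefore the same for all nondegenerate matrices in the ball.

At $W^1$ we have $x^{\sigma\cup k}=(x^\sigma,0)$. So for both $\sigma$ and $\sigma\cup k$, the conditions not involving $f$ hold throughout the ball. The remaining conditions are $f/d^\sigma<0$ and $f/d^{\sigma\cup k}>0$, respectively, and these are equivalent because $d^\sigma d^{\sigma\cup k}<0$. Since $f$ takes both signs on the ball, there is a network $W'$ with both supports and a network $W$ with neither. One of the two new fixed points is stable by hypothesis. The other has index $-1$ and is unstable. \qed

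\subsection*{A.2 The polynomials in Lemma~\ref{lem:patterns}}

Expanding $q_B(\lambda)=\det(\lambda I-B)\sum_{r\ge0}\lambda^{-r-1}\one^TB^r\one$ for an $m\times m$ matrix with zero diagonal gives
\[
q_B(\lambda)=m\lambda^{m-1}+(\one^TB\one)\lambda^{m-2}+\Big(\one^TB^2\one-\frac m2\tr B^2\Big)\lambda^{m-3}+\cdots .
\]
Together with \eqref{eq:q0}, this determines $q_B$ when $m\le4$. The number $\one^TB^2\one$ is the dot product of the vectors of row sums and column sums. For the six matrices displayed in the proof of Lemma~\ref{lem:patterns}, the data are as follows.
\[
\begin{array}{c|c|c|c}
&\text{row sums}&\text{column sums}&\text{trace of the square}\\ \hline
\text{F1}&(-6,-2,9)&(-4,6,-1)&-12\\
\text{F2}&(94,-5,-6,-5)&(-9,-12,100,-1)&-740\\
\text{F3}&(115,-1,-40,-40)&(-3,83,-6,-40)&248\\
\text{F4}&(-1,24,-20,18)&(0,4,-8,25)&230\\
\text{F5}&(7,-1,-5)&(-1,5,-3)&-20\\
\text{F6}&(19,-5,-1,-5)&(-9,-1,-7,25)&-200
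\end{array}
\]
The two quadratics have positive coefficients, so they are Hurwitz. A cubic $4\lambda^3+q_1\lambda^2+q_2\lambda+q_3$ with positive coefficients is Hurwitz exactly when $q_1q_2>4q_3$. For (F2), (F3), (F4) and (F6), this inequality reads $7722>4020$, $31144>6720$, $5166>4100$ and $928>704$.

\end{document}
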